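# How Sparse Can a Sparse Metric Be? Lower Bounds for Cost-Independent Relaxations of Disruptor Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sparse metric of Dinh and Thai relaxes the β-vertex disruptor problem on a network with $n$ nodes and $m$ edges using $O(mn)$ inequalities. This is quadratic even when degrees are bounded. We ask whether a much smaller linear program can give a comparable bound. We allow every relaxation whose constraints depend on the network but not on the removal costs, with any number of auxiliary variables and equations.

For each fixed $0<\beta<1$, we construct networks of maximum degree three on which every relaxation with at most $R$ inequalities, $R\ge n$, falls below the sparse metric bound by a factor $\Omega(n/(\sqrt R\log^5 n))$ for some costs. For the β-edge disruptor and $R\ge m$, the factor is $\Omega(\sqrt{mn/R}/\log^4 n)$, on explicit networks with degrees ranging from $\Theta(\log^2 n)$ to $\Theta(n)$. The proof shows that, on the latter networks, $R$ inequalities can enforce a fractional disruption of only $O(\sqrt{R/(mn)}\log^4 n)$. This last estimate is tight up to the logarithmic factor for random formulations that need to retain each disruptor only with high probability.

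## I. INTRODUCTION

A communication network or power grid is vulnerable if a cheap attack leaves many pairs of its nodes disconnected. The β-disruptor problems [1] make this precise. They ask for the cheapest set of nodes, or of edges, whose removal leaves at most a fraction β of all pairs connected. A heuristic can exhibit an attack, but an assurance that no cheap attack exists requires a lower bound. In exact methods, that bound comes from a linear programming (LP) relaxation.

The size of the relaxation is the main obstacle. The formulation of Arulselvan et al. [2] has $\Theta(n^3)$ triangle inequalities. Dinh and Thai [3] showed that $O(mn)$ of them, the *sparse metric*, give the same bound. Later work produced other compact models [4], [5] and further valid inequalities [6], [7]. The compact models still have at least quadratic size on bounded-degree networks. One might hope to trade a constant or logarithmic factor in the bound for a relaxation of nearly linear size, perhaps in entirely different variables.

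The lower bounds on LP size that we know of do not address this possibility. Braun, Pokutta and Roy [8] prove superpolynomial bounds for constant-factor approximations of separator problems with nonuniform demands. The closest work at the polynomial scale concerns the spanning tree polytope, which also has a formulation of size $O(mn)$. Pelleriti and Pokutta [9] prove a nearly cubic bound for exact descriptions on complete graphs, and deduce $\Omega(n^{3/2}/\log^7 n)$ on random cubic graphs. Pokutta [10] proves a cubic bound for symmetric relaxations with factor below $3/2$. Our question requires a nearly quadratic bound at bounded degree, with no symmetry assumption, that survives very large approximation factors.

In this paper, we prove such a bound for relaxations whose constraints do not depend on the costs. Fix $0<\beta<1$, and suppose that a relaxation of size $R\ge n+m$ stays within a factor $C$ of the sparse metric for all nonnegative costs.

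- For vertex disruptors, $R=\Omega(n^2/(C^2\log^{10}n))$ on explicit networks of maximum degree three.
- For edge disruptors, $R=\Omega(mn/(C^2\log^{8}n))$ on explicit networks with degrees ranging from $\Theta(\log^2 n)$ to $\Theta(n)$.

Hence the worst-case size of the sparse metric is optimal up to logarithmic factors in these settings, even if a polylogarithmic loss is accepted. Both statements persist when the comparison is with any weaker fixed level $\beta'<1$, as in pseudo-approximation. We also determine, up to logarithmic factors, the worst-case fractional edge disruption that a random formulation of given size can enforce.

The proof builds a feasible point as a signed combination of true solutions, a method that goes back to Yannakakis [11]. It uses Fourier analysis of slack functions, following Chan et al. [12], and a hypercontractive estimate of the kind used in [13]. A signed perturbation along a random path joins all components of a solution, and it endangers only a few inequalities. We repair those with Marton's coupling [14], at the price of slightly blurring the solution. The repair is performed separately at each scale of violation, which gives the exponent two on $C$.

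**Organization.** Section II defines the model and collects the tools. Section III proves the lower bounds. Section IV gives the random formulation, and Section V concludes.

## II. PRELIMINARIES

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges. A set of nodes (edges) is a *β-vertex (β-edge) disruptor* if at most $\beta\binom n2$ pairs are connected after its removal. We write $s$ for the removal variables, indexed by $V$ or by $E$. Edge $ij$ has *length* $\mathrm{len}_s(ij)=s_i+s_j$ in the vertex problem and $\mathrm{len}_s(ij)=s_{ij}$ in the edge problem. Constants $0<\beta\le\beta'<1$ are fixed throughout, and implied constants may depend on them.

For costs $w\ge0$, the sparse metric relaxation of [3], or its edge analogue, minimizes $w\cdot s$ subject to

$$
\begin{aligned}
&d_{ij}\le \mathrm{len}_s(ij), && ij\in E,\\
&d_{ij}\le d_{iu}+d_{uj}, && u\in N_{\min}(i,j),\\
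&\textstyle\sum_{i<j}d_{ij}\ge(1-\beta)\binom n2, && 0\le s,d\le 1 .
\end{aligned}
$$

Here $N_{\min}(i,j)$ is the neighborhood of whichever of $i,j$ has smaller degree, with the other node excluded. The vertex version also has $s_i\le d_{ij}$. Denote the optimum by $\mathrm{SM}_\beta(w)$.

For any $s\ge0$, let $d_s(i,j)$ be the shortest-path distance, truncated at one. The *fractional disruption* of $s$ is

$$\Phi(s)=\binom n2^{-1}\sum_{i<j}d_s(i,j).$$

The function Φ is continuous, concave and nondecreasing, and $\Phi(Cs)\le C\Phi(s)$ for $C\ge1$.

**Proposition 1:** A vector $0\le s\le1$ extends to a feasible point of the sparse metric relaxation if and only if $\Phi(s)\ge1-\beta$. In the vertex problem, this remains true after adding all vertex-cut inequalities of [3].

*Proof:* The first claim is the argument of [3, Theorem 2]. A simple $i$–$j$ path with at least two edges has an interior node in $N_{\min}(i,j)$. By induction on its number of edges, its length is at least $d_{ij}$. So every feasible $d$ satisfies $d\le d_s$. Conversely, $d_s$ is feasible when $\Phi(s)\ge1-\beta$.

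If $S$ separates $u$ from $v$, then $d_s(u,v)\ge\min_{i\in S}s_i\ge\sum_{i\in S}s_i-|S|+1$, where an empty minimum is one. This is the vertex-cut inequality. ■

A *formulation* $F$ is a polyhedron in $s$ and arbitrary auxiliary variables, on which $0\le s\le1$. Its *size* is the number of its inequalities; equations are not counted. It *admits* a disruptor if the incidence vector of that disruptor is the $s$-part of a point of $F$. It is a *relaxation* if it admits all β-disruptors. A formulation may depend in any way on $G,\beta,\beta'$, but not on $w$. Without this restriction, the single inequality $w\cdot s\ge\mathrm{OPT}(w)$ would give an exact bound.

The *gap* of $F$ is the least $C\in[1,\infty]$ such that

$$\mathrm{SM}_{\beta'}(w)\le C\min_F w\cdot s\qquad\text{for all } w\ge0 .$$

Since $\mathrm{SM}_{\beta'}(w)$ is at most the cost of any $\beta'$-disruptor, a lower bound on the gap is also a lower bound on the integrality gap.

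**Lemma 1:** If $F$ has finite gap $C$, then $\Phi(Cs)\ge1-\beta'$ at every point of $F$.

*Proof:* The set $\{s\ge0:\Phi(s)\ge1-\beta'\}$ is closed, convex and upward closed. A point $Cs$ outside it is therefore strictly separated from it by some $w\ge0$. By Proposition 1, $C\,w\cdot s<\mathrm{SM}_{\beta'}(w)$, a contradiction. ■

We need two known tools. Let $X$ be uniform on $\mathbb Z_k^U$ for a finite set $U$. A real function $q$ on this space has an orthogonal decomposition $q=\sum_{S\subseteq U}q^S$, where $q^S$ collects the Fourier terms with support exactly $S$. We have $\mathbb E[q(X)\mid X_A]=\sum_{S\subseteq A}q^S(X)$. The general hypercontractivity theorem [15, Ch. 10] gives, for $0<\varepsilon<1$,

$$\sum_S(\varepsilon/k)^{|S|}\|q^S\|_2^2\le\|q\|_{1+\varepsilon}^2. \tag{1}$$

The second tool is the sequential coupling of [14]. Entropy $H$ and mutual information $I$ are measured in nats.

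**Lemma 2:** Order $U$, and let σ be a function of $X$. Then $X$ can be coupled with a uniform $Y\in\mathbb Z_k^U$ so that $Y$ is independent of σ and, for all $v\in U$,

$$\Pr[X_v\ne Y_v]\le\sqrt{I(X_v;\sigma\mid X_{<v})}.$$

*Proof:* Draw σ first. For each $v$ in turn, draw $(X_v,Y_v)$ from a maximal coupling of the law of $X_v$ given $(\sigma,X_{<v})$ with the uniform law. Each $Y_v$ is uniform given everything drawn earlier, so $Y$ is uniform and independent of σ. The expected relative entropy between the two coupled laws is $I(X_v;\sigma\mid X_{<v})$. The bound follows from the inequalities of Pinsker and Jensen. ■

## III. LOWER BOUNDS

We define the networks and state the edge theorem in Subsection III-A. Subsections III-B to III-E prove it, and Subsection III-F transfers it to vertex disruptors.

### A. Hard Networks

Let $k=\lceil1/\beta\rceil$. Choose integers $b\le h$ with $2^b\ge(7kh)^2$, and put

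$$\nu=2^h,\quad D=2^b,\quad \ell=\lceil h/b\rceil,\quad T=12\ell,\quad \rho=\frac1{7kh}.$$

Thus $D\ge\rho^{-2}$ and $D^{\ell-1}<\nu\le D^\ell$.

The *base graph* is a layered de Bruijn graph. Its layers $1,\dots,T$ are arranged in a cycle, and each is a copy of $\{0,1\}^h$. A string is joined to the $D$ strings in the next layer obtained by deleting its first $b$ bits and appending $b$ bits. We call the nodes of this graph *sites* and denote their set by $U$.

The network $\Gamma=\Gamma(h,b)$ has node set $U\times\mathbb Z_k$. Over each base edge $uv$ it has all $k^2$ edges $(u,a)(v,a')$. It is regular of degree $2kD$, with

$$n=kT\nu,\qquad m=k^2T\nu D,\qquad h=\Theta(\log n).$$

As $b$ varies, the degree ranges from $\Theta(\log^2n)$ to $\Theta(n)$.

A *labeling* $x\in\mathbb Z_k^U$ gives node $(v,a)$ the color $a-x_v$. Let $\delta(x)$ be the incidence vector of the edges whose ends have different colors. Each color has $n/k$ nodes, so $\delta(x)$ is a β-edge disruptor. The map δ is *shift invariant*: it is unchanged when one constant is added to all labels.

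**Theorem 1:** Let $R\ge m$, and let $F$ be an edge formulation on Γ of size at most $R$. Suppose that $F$ admits $\delta(x)$ for all but a fraction $2/n$ of the labelings $x$, as every relaxation does. Then $F$ has a point with

$$\Phi(s)=O\Big(\sqrt{R/(mn)}\,\log^4n\Big).$$

Consequently, the gap of $F$ is $\Omega\big(\sqrt{mn/R}/\log^4n\big)$.

The second claim follows from the first by Lemma 1. For the first, set

$$\gamma=c_0\sqrt{Rh^3/(\nu^2D)},$$

where $c_0\ge1$ is a constant chosen in Lemma 5. Since $mn=k^3T^2\nu^2D$ and $T=O(h)$, it suffices to find a point with $\Phi(s)=O(h^{3/2}\gamma)$. We may assume $\gamma<1$, which implies $R\le\nu^3$. Also, $R\ge m$ gives $\gamma\ge\nu^{-1/2}$.

We will show the following.

- A signed perturbation along a random path endangers few inequalities (Lemma 5).
- A distribution concentrated near one labeling supplies the missing slack (Lemma 6).
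- At the resulting feasible point, the average distance is small (Subsection III-E).

### B. Random Cycles and Slack Functions

Take a uniformly random cyclic string of $Tb$ bits. Let $p_t$ be the site in layer $t$ given by the bits in positions $[tb,tb+h)$. Then $W=(p_1,\dots,p_T)$ is a cycle of the base graph.

Layers $1,\dots,10\ell$ form the *core*, and the other layers are *outer*. Let $P=(p_1,\dots,p_{10\ell})$. The *middle* of $P$ is $(p_{\ell+1},\dots,p_{9\ell})$. A set of core sites is *long* if it has two sites whose layer numbers differ by more than $2\ell$.

**Lemma 3:** The cycle $W$ has the following properties.

1. The site $p_{11\ell}$ is independent of $P$.
2. Each outer $p_t$ is uniform given the middle of $P$. Given all of $P$, it takes any value with probability at most $1/D$.
3. The path $P$ is a Markov chain. A set $S$ of at least two core sites satisfies $\Pr[S\subseteq P]\le\rho^{|S|-2}/(\nu D)$. If $S$ is long, then $\Pr[S\subseteq P]\le\rho^{|S|-2}/\nu^2$.

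*Proof:* The path $P$ does not read positions $[10\ell b+h,(12\ell+1)b)$. These include all bits of $p_{11\ell}$ and at least $b$ bits of every outer site. The middle reads only positions in $[(\ell+1)b,10\ell b)$, which no outer site reads. This proves 1 and 2.

Each step of $P$ appends $b$ fresh bits. So $P$ is a Markov chain with uniform marginals, and its $g$-step transition probabilities are at most $\max(D^{-g},1/\nu)$. We may assume that $S$ has $j$ sites in distinct layers. Then $\Pr[S\subseteq P]\le\nu^{-1}D^{-(j-1)}$, which gives the first bound.

Let $S$ be long. If two consecutive sites of $S$ are at least ℓ layers apart, the probability is at most $\nu^{-2}D^{-(j-2)}$. Otherwise it is at most $\nu^{-1}D^{-L}$, where $L$ is the difference between the last and first layers of $S$. Here $L\ge\max(2\ell+1,j-1)\ge\ell+j/2$, so the probability is at most $\nu^{-2}\rho^j$. ■

Next we choose points of $F$ whose slacks are not too unevenly distributed.

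**Lemma 4:** There is a shift-invariant map $x\mapsto z(x)\in F$, with $s$-part $s(x)$, for which $\eta(x)=\|s(x)-\delta(x)\|_\infty$ has mean at most $4/\nu$. Moreover, each inequality of $F$ is either tight at every $z(x)$, or can be scaled so that its slack $q_i(x)$ at $z(x)$ satisfies

$$\mathbb E q_i=1,\qquad 0\le q_i\le\nu^7 .$$

*Proof:* Choose $z_0(x)\in F$ as a function of $\delta(x)$, with $s$-part $\delta(x)$ whenever possible. Let $\bar z_0$ be its mean. Set aside the inequalities that are tight at every $z_0(x)$, and scale the other slacks $q_i^0$ to have mean one. Define

$$\xi(x)=\frac1\nu\Big(1+\frac1R\sum_iq_i^0(x)\Big),\qquad z(x)=\frac{z_0(x)+\xi(x)\bar z_0}{1+\xi(x)} .$$

Then $\mathbb E\eta\le\mathbb E\xi+2/n\le4/\nu$. The new slack $(q_i^0+\xi)/(1+\xi)$ lies between $1/(2\nu)$ and $R\nu+1$. The ratio of these bounds is at most $4\nu^5\le\nu^7$, so a second scaling completes the proof. ■

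Inequalities that are tight at every $z(x)$ hold at every affine combination of these points, and we ignore them from now on. For any function $0\le q\le\nu^7$, apply (1) with $\varepsilon=1/(7h)$. Since $q^\varepsilon\le2$, we obtain

$$\sum_S\rho^{|S|}\|q^S\|_2^2\le(2\,\mathbb Eq)^{2/(1+\varepsilon)}\le1+4(\mathbb Eq)^2. \tag{2}$$

### C. Inequalities at Risk

Give $P$ uniformly random labels $y\in\mathbb Z_k^P$. Obtain $y^+$ from $y$ by adding one on the second half $p_{5\ell+1},\dots,p_{10\ell}$. For a uniform labeling $X$, define

$$f_i(y)=\mathbb E[q_i(X)\mid X_P=y],\qquad\Delta_i=f_i(y)-f_i(y^+).$$

Our perturbation will reduce the $i$th slack by $\Delta_i$.

**Lemma 5:** If $c_0$ is large enough, there are index sets $J_\tau,K_\tau$ for $0<\tau\le1$, determined by $(P,y)$, with the following properties.

1. $J_\tau$ depends only on the middle of $P$ and its labels.
2. $\mathbb E|J_\tau|=O(\nu\gamma^2/(h\tau^2))$ and $\mathbb E|K_\tau|=O(D\gamma^2/(h\tau^2))$.
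3. With probability at least $1/2$, the pair $(P,y)$ is *good*, meaning that for all $i$ and τ,
$$\Delta_i>\tau f_i(y)+\gamma\quad\text{implies}\quad i\in J_\tau\cup K_\tau .$$

*Proof:* Since $q_i$ is shift invariant, so is each $q_i^S$. In particular, $q_i^S=0$ when $|S|=1$.

Among the sets of at least two core sites that are not long, call a set *left* if it meets the first ℓ core layers, *right* if it meets the last ℓ, and *mid* otherwise. Grouping the terms $q_i^S$ with $S\subseteq P$ gives

$$f_i=1+f_i^{\rm left}+f_i^{\rm right}+f_i^{\rm mid}+f_i^{\rm long}.$$

Left sets lie in the first $3\ell$ core layers, and right sets in the last $3\ell$. By shift invariance, $f_i^{\rm left}$ and $f_i^{\rm right}$ do not contribute to $\Delta_i$.

For any family $\mathcal S$ of core sets of size at least two, orthogonality, Lemma 3 and (2) give

$$\mathbb E\Big(\sum_{S\in\mathcal S,\,S\subseteq P}q_i^S(y)\Big)^2=\sum_{S\in\mathcal S}\Pr[S\subseteq P]\,\|q_i^S\|_2^2\le\frac5{\rho^2\nu D}. \tag{3}$$

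If all sets in $\mathcal S$ are long, the bound improves to $5/(\rho^2\nu^2)$. The same bounds hold at $y^+$, which is also uniform.

Put $i$ in $J_\tau$ if $|f_i^{\rm mid}|>\tau/8$ at $y$ or at $y^+$. Define $K_\tau$ in the same way from $f_i^{\rm long}$. Property 1 is immediate, and property 2 follows from (3) and Markov's inequality.

For property 3, let $A_i$ be the event $|f_i^{\rm left}(y)|>1/8$. We bound the probability that both $A_i$ and $\Delta_i>\gamma$ occur. Condition on $P_1=(p_1,\dots,p_{3\ell})$ and its labels, which determine $A_i$. Let $\tilde q$ be $q_i$ with these labels fixed, and let $a=\mathbb E\tilde q$.

Expand $\Delta_i$ in the components of $\tilde q$. Only sets $S$ in the core layers after $3\ell$ that meet a layer after $5\ell$ contribute. For such a set, $S\cup\{p_{3\ell}\}$ is long. The Markov property and Lemma 3 therefore give $\Pr[S\subseteq P\mid P_1]\le\rho^{|S|-1}/\nu$. By orthogonality and (2),

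$$\mathbb E[\Delta_i^2\mid P_1,y_{P_1}]\le\frac{4(1+4a^2)}{\rho\nu}.$$

By (3), both $\Pr[A_i]$ and $\mathbb E(a-1)^2$ are $O(1/(\rho^2\nu D))$. Since $1+4a^2\le9+8(a-1)^2$,

$$\Pr[A_i,\ \Delta_i>\gamma]=O\Big(\frac1{\gamma^2\rho^3\nu^2D}\Big)=O\Big(\frac1{c_0^2R}\Big).$$

The same bound holds for $f_i^{\rm right}$. To see this, condition on the last $3\ell$ sites of $P$ and their labels. Then use $f_i(y^+)=f_i(y^+-1)$, where $y^+-1$ differs from $y$ only on the first half of $P$.

For large $c_0$, with probability at least $1/2$ none of these at most $2R$ joint events occurs. In that case, suppose $\Delta_i>\gamma$ and $i\notin J_\tau\cup K_\tau$. Each of the four nonconstant parts of $f_i(y)$ has absolute value at most $1/8$, so $f_i(y)\ge1/2$. Hence $\Delta_i\le4\cdot\tau/8\le\tau f_i(y)$, which proves property 3. ■

### D. Repair by Coupling

Given $W$, draw a second cycle $W'$ from the same distribution, conditioned to pass through $p_{11\ell}$. By Lemma 3, $W'$ is independent of $P$, and each of its sites is uniform in its layer.

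**Lemma 6:** There are labelings $X,Y$, each uniform given $P$, with $X_P=Y_P=y$. Given $P$, the pair $(X,Y)$ is independent of $(W,W')$. Moreover:

1. If $(P,y)$ is good, then $\mathbb E[q_i(X)\mid P,Y]\ge\Delta_i-2\gamma$ for all $i$.
2. The errors $e_v=\Pr[X_v\ne Y_v\mid P,Y]$ satisfy
$$\mathbb E\sum_{v\in W}e_v+\mathbb E\sum_{v\in W'}e_v=O(h^{3/2}\gamma).$$

*Proof:* Fix an order of $U$ in which all core sites precede all outer sites. Draw τ uniformly from $(0,1]$, independently of everything so far. Let $\sigma=(\sigma_1,\sigma_2)$, where

$$\sigma_1=\big(\lfloor q_i(X)/\gamma\rfloor\big)_{i\in J_\tau},\qquad\sigma_2=\big(\lfloor q_i(X)/\gamma\rfloor\big)_{i\in K_\tau}.$$

Given $(P,y,\tau)$, set $X_P=Y_P=y$ and apply Lemma 2 on $U\setminus P$, using fresh randomness. Both labelings are uniform given $(P,\tau)$. In particular, τ is independent of $(P,Y)$.

*The slacks.* Given $(P,y,\tau)$, the labeling $Y$ is independent of σ. So for $i\in J_\tau\cup K_\tau$,

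$$\mathbb E[q_i(X)\mid P,Y,\tau]\ge\mathbb E\big[\gamma\lfloor q_i(X)/\gamma\rfloor\mid P,y,\tau\big]\ge f_i(y)-\gamma .$$

Claim 1 is trivial if $\Delta_i\le\gamma$. Otherwise $f_i(y)\ge\Delta_i>\gamma$, and $\tau_i=(\Delta_i-\gamma)/f_i(y)$ lies in $(0,1)$. For a good pair, $i\in J_\tau\cup K_\tau$ whenever $\tau<\tau_i$. As $q_i\ge0$, averaging over τ gives at least $\tau_i(f_i(y)-\gamma)\ge\Delta_i-2\gamma$.

*The errors.* Fix $P$ and τ, but let $y=X_P$ vary, so that $\sigma_1,\sigma_2$ are functions of a uniform labeling $X$. Put

$$\iota_v=I(X_v;\sigma\mid X_P,X_{<v}),\qquad H_j=H(\sigma_j\mid X_P).$$

Note that $\iota_v=0$ on $P$. Lemma 2 and Jensen's inequality give $\Pr[X_v\ne Y_v\mid P,\tau]\le\sqrt{\iota_v}$.

Each entry of σ takes at most $1+\nu^7/\gamma=2^{O(h)}$ values. Averaging over $P$ and using Lemma 5, we get

$$\mathbb EH_1=O(\nu\gamma^2/\tau^2),\qquad\mathbb EH_2=O(D\gamma^2/\tau^2).$$

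The chain rule gives $\sum_v\iota_v\le H_1+H_2$. Since $W'$ is independent of $P$,

$$\mathbb E\sum_{v\in W'}\iota_v\le\frac{\mathbb EH_1+\mathbb EH_2}\nu=O(\gamma^2/\tau^2).$$

The cycle $W$ depends on $P$, but only its outer sites contribute. For outer $v$, the labels $X_{<v}$ include the whole core, so

$$\iota_v=I(X_v;\sigma_1\mid X_{<v})+I(X_v;\sigma_2\mid\sigma_1,X_{<v}).$$

Summed over all outer sites, the first terms give at most $H_1$ and the second terms at most $H_2$. The first terms depend on $P$ only through its middle, because the function $\sigma_1$ does. Property 2 of Lemma 3 now yields

$$\mathbb E\sum_{v\in W}\iota_v\le\frac{\mathbb EH_1}\nu+\frac{\mathbb EH_2}D=O(\gamma^2/\tau^2).$$

By Cauchy–Schwarz, the expected number of disagreements between $X$ and $Y$ on either cycle, given τ, is $O(\sqrt T\gamma/\tau)$. It is also at most $T$. We use the latter bound for $\tau\le\gamma$ and integrate over τ, obtaining $T\gamma+O(\sqrt T\gamma\log(1/\gamma))=O(h^{3/2}\gamma)$. ■

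### E. A Feasible Point with Little Disruption

*Proof of Theorem 1:* For a function $g$ of labelings, write $g_P(y)$ for its uniform average over the labelings that equal $y$ on $P$. Let $\bar z=\mathbb Ez$. For each $(P,Y)$, define

$$z^*=\frac{\mathbb E[z(X)\mid P,Y]+z_P(y^+)-z_P(y)+2\gamma\bar z}{1+2\gamma}. \tag{4}$$

This is an affine combination of the points $z(x)$, so it satisfies the equations of $F$. Its $i$th slack is

$$\frac{\mathbb E[q_i(X)\mid P,Y]-\Delta_i+2\gamma}{1+2\gamma}.$$

By Lemma 6, $z^*\in F$ whenever $(P,y)$ is good. In that case its $s$-part $s^*$ is nonnegative and satisfies, in every coordinate,

$$s^*\le\mathbb E[\delta(X)\mid P,Y]+\delta_P(y^+)-\delta_P(y)+\zeta, \tag{5}$$

where $\zeta=2\gamma+\mathbb E[\eta(X)\mid P,Y]+\eta_P(y^+)+\eta_P(y)$. Over all choices of $(P,Y)$, Lemma 4 gives $\mathbb E\zeta\le2\gamma+12/\nu=O(\gamma)$.

Over each base edge $uv$ we select a perfect matching of $k$ *cheap* edges. For good pairs, each has length at most $e_u+e_v+\zeta$.

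- *The edge is not $p_{5\ell}p_{5\ell+1}$.* The value of $\delta(x)$ over $uv$ depends only on $x_v-x_u$. If an end is off $P$, this difference is uniform in both $\delta_P(y)$ and $\delta_P(y^+)$. If both ends are on $P$, they lie in the same half, and the difference is the same for $y$ and $y^+$. So these two terms cancel in (5). Select the edges $(u,Y_u+c)(v,Y_v+c)$ for $c\in\mathbb Z_k$. They are uncut by $\delta(X)$ unless $X_u\ne Y_u$ or $X_v\ne Y_v$.
- *The edge has $u=p_{5\ell}$ and $v=p_{5\ell+1}$.* Since $X_P=y$, the first and third terms of (5) cancel. Select the edges $(u,Y_u+c)(v,Y_v+c+1)$, on which $\delta_P(y^+)$ vanishes.

Following cheap edges once around $W$ increases $c$ by one. Hence the cheap edges over $W$ form a *single* cycle through all $kT$ nodes over $W$. Write $\Lambda(W)=\sum_{v\in W}(2e_v+\zeta)$. This cycle has length at most $k\Lambda(W)$ and contains the node $o=(p_1,0)$. Since $W'$ meets $W$, every node over $W'$ is within distance $\Lambda(W')$ of the cycle.

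Given $(P,Y)$, a uniformly chosen node over $W'$ is uniform in Γ. For a good pair, the average distance from $o$ is therefore at most

$$\mathbb E[k\Lambda(W)+\Lambda(W')\mid P,Y].$$

This nonnegative quantity has overall mean $O(h^{3/2}\gamma+T\gamma)=O(h^{3/2}\gamma)$. Good pairs have probability at least $1/2$, so it is at most twice its mean for some $(P,Y)$ with $(P,y)$ good. By the triangle inequality, $\Phi(s^*)$ is at most twice the average distance from $o$. Thus $z^*\in F$ and $\Phi(s^*)=O(h^{3/2}\gamma)$. ■

For $\beta=1/2$, every $\delta(x)$ is a bisection. So the same gap holds on Γ for all cost-independent LP relaxations of minimum bisection.

### F. Vertex Disruptors

**Theorem 2:** There are arbitrarily large networks of maximum degree three on which every relaxation of the β-vertex disruptor problem of size at most $R$, where $R\ge n$, has gap

$$\Omega\Big(\frac n{\sqrt R\,\log^5n}\Big).$$

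*Proof:* Take $\Gamma(h,b)$ with $h$ large and the least admissible $b$, so that $D=\Theta(h^2)$. Let it have $n_0$ nodes and $m_0$ edges, and put $\kappa=\lceil2/(1-\beta')\rceil$.

Replace each node of Γ by a path with $2\kappa kD$ nodes. Replace each edge by a *connector* node adjacent to one node on each of the two corresponding paths, using no path node twice. The resulting network $G$ has maximum degree three and $n=(2\kappa+1)m_0$ nodes. Also, $m_0n_0=\Theta(n^2/\log^2n)$.

Removing the connectors of $\delta(x)$ leaves components that each use a single color. Each color accounts for $n_0/k$ paths and $m_0/k^2$ remaining connectors, so every component has at most $n/k$ nodes. The removed set is therefore a β-vertex disruptor.

Let $F$ be a relaxation on $G$ of size at most $R$ and finite gap $C$. Add the equations $s_v=0$ for all path nodes, and read the connector variables as edge variables of Γ. This gives an edge formulation of the same size that admits every $\delta(x)$. By Theorem 1, it has a point with

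$$\Phi_\Gamma(s)=O\big(\sqrt R\,\log^5n\,/\,n\big).$$

At this point, two nodes on the same path are at distance zero in $G$. For nodes on different paths, the distance is twice the corresponding distance in Γ, and every pair of Γ is represented equally often. The fraction of pairs containing a connector is at most $2/(2\kappa+1)\le(1-\beta')/2$. Lemma 1 gives

$$1-\beta'\le\Phi_G(Cs)\le\frac{1-\beta'}2+2C\,\Phi_\Gamma(s),$$

and the bound on $C$ follows. ■

In particular, a relaxation of linear size on these networks has gap $\Omega(\sqrt n/\log^5n)$.

## IV. A MATCHING RANDOM FORMULATION

We now show that the estimate on Φ in Theorem 1 has the right order. The construction keeps $r$ potential functions in place of all pairwise distances. It tests them against random signs, in the spirit of the random projections of [16].

Partition $V$ into blocks $B_1,\dots,B_r$, each with at least $n/(2r)$ nodes. Draw independent uniform signs $\epsilon_v\in\{\pm1\}$. The formulation has variables $0\le s\le1$ and $0\le g_v^j\le1$, for $v\in V$ and $j\le r$, and constraints

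$$|g_u^j-g_v^j|\le\mathrm{len}_s(uv),\qquad uv\in E,\ j\le r, \tag{6}$$

$$\sum_{j=1}^r\sum_{v\in B_j}\epsilon_v\Big(g_v^j-\frac1n\sum_{u\in V}g_u^j\Big)\ge\frac{1-\beta}{192}\sqrt{rn}. \tag{7}$$

**Theorem 3:** For every network with $n\ge2$, every $1\le r\le n$, and either version of the problem, this formulation has size $O(r(m+n))$. All its points satisfy $\Phi(s)\ge\frac{1-\beta}{192}\sqrt{r/n}$. It admits any fixed β-disruptor with probability at least $1-e^{-r/96}$.

*Proof:* The size bound is immediate. By (6), $|g_u^j-g_v^j|\le d_s(u,v)$ for all pairs. So the left side of (7) is at most $\frac1n\sum_{u,v}d_s(u,v)=(n-1)\Phi(s)$, which proves the bound on Φ.

Fix a disruptor, and regard removed nodes as singleton components. A random union of components splits half of the disconnected pairs in expectation. Hence some union $A$ has $|A|(n-|A|)\ge\frac{1-\beta}2\binom n2$. Both $A$ and its complement then have at least $\alpha n$ nodes, where $\alpha=(1-\beta)/4$.

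The sums $Z_j=\sum_{v\in B_j}\epsilon_v(\mathbf 1_A(v)-|A|/n)$ are independent. They satisfy $\mathbb EZ_j^2\ge\alpha^2n/(2r)$ and $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$. By the Paley–Zygmund inequality, $|Z_j|\ge\frac\alpha2\sqrt{n/r}$ with probability at least $1/12$. By the Chernoff bound, this holds for at least $r/24$ indices, except with probability at most $e^{-r/96}$.

Take $g^j=\mathbf 1_A$ if $Z_j\ge0$, and $g^j=1-\mathbf 1_A$ otherwise. Then (6) holds, and the left side of (7) equals $\sum_j|Z_j|\ge\frac\alpha{48}\sqrt{rn}$, as required. ■

Call a random formulation *reliable* if it admits each fixed β-disruptor with probability at least $1-1/n$. Let $c\,m\log n\le R\le mn$ for a sufficiently large constant $c$. By Theorem 3, every connected network has a reliable formulation of size at most $R$ that enforces $\Phi(s)=\Omega(\sqrt{R/(mn)})$.

Conversely, by Markov's inequality, a reliable edge formulation of size at most $R$ on Γ meets the hypothesis of Theorem 1 with probability at least $1/2$. So the worst-case fractional edge disruption that reliable formulations of size $R$ can guarantee is $\sqrt{R/(mn)}$, up to a factor $O(\log^4n)$.

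## V. CONCLUSION

Among cost-independent linear relaxations with polylogarithmic gap, the sparse metric has optimal worst-case size up to logarithmic factors. We proved this for vertex disruptors at maximum degree three, and for edge disruptors at degrees from $\Theta(\log^2n)$ to $\Theta(n)$. The results do not restrict methods that generate constraints for one given cost vector, such as unit costs.

Two questions remain. First, Theorem 3 matches the estimate on fractional disruption but gives no upper bound on the gap. We do not know whether polynomially fewer than $mn$ inequalities can achieve any finite gap on all networks. Second, we do not know whether vertex disruptors on dense networks also require nearly $mn$ inequalities.
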